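# AmbientFlow below 2k: Sparse object distributions from a few fixed forward operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models can be trained on incomplete measurements when the underlying objects are known to be compressible. The recovery guarantee for AmbientFlow, however, assumes a forward operator that is injective on $k$-sparse objects, which takes $2k$ measurements. In this work, we ask what is needed when a dataset pools $L$ fixed operators and each object is measured by only one of them. If the operators have $m_1\ge\dots\ge m_L$ rows, the largest sparsity level at which they can determine every object distribution is shown to be
$$\frac{m_1}{2}+\frac{m_2}{4}+\dots+\frac{m_L}{2^L},$$
rounded up or down. Thus two operators need about $4k/3$ rows each, and three need about $8k/7$. Up to the displayed value, generic operators give Lipschitz stability in the Wasserstein distance. For Gaussian operators and any fixed relative margin, the stability constant is polynomial in the undersampling ratio and otherwise independent of the dimension. The AmbientFlow guarantee is thereby extended to settings in which no operator in the dataset is injective on sparse objects.

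## 1 Introduction

Generative models are widely used as priors in computed imaging. Since clean training images are often unavailable, methods have been developed for learning such models from measurements alone. AmbientGAN (Bora et al., 2018) relies on a random forward operator whose measurement distribution determines an arbitrary object distribution. AmbientFlow (Kelkar et al., 2024) instead treats a fixed operator with a null space, and compensates with a known sparsifying transform. Its guarantee assumes the restricted isometry property (RIP), under which every sparse object is already determined by its own noiseless measurements.

Many datasets lie between these two settings. They combine a few scanners or protocols, each with a fixed null space, and no object is measured twice. It is then natural to ask whether learning a sparse distribution still requires operators that can recover every sparse object.

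The closest earlier work is that of Tachella et al. (2023); see also Tachella & Davies (2026). They show that $L$ generic operators with $m>k+n/L$ rows identify an unknown $k$-dimensional signal set in $\mathbb R^n$. To pass from the set to the distribution, they use an injective operator, which is available for $m>2k$. The present question concerns this second step.

Finitely many projections have also been studied as variants of the Cramér–Wold theorem. They determine measures with a bounded number of atoms (Rényi, 1952; Heppes, 1956). A fixed discrete measure is almost surely determined when the total number of rows exceeds $n$ (Tanguy et al., 2023). Two generic projections of rank $n-1$ determine every measure on a quadric (Gröchenig & Jaming, 2016). To our knowledge, the threshold for sparse distributions has not been studied for any finite $L\ge2$.

This work makes three contributions. First, the threshold is determined up to rounding, for any number of operators of any sizes. Second, a dimension-free stability bound is proved for Gaussian operators, arbitrarily close to the threshold. Finally, these results are converted into a recovery guarantee for AmbientFlow.

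Section 2 reviews the existing guarantee, and Section 3 states the results. Two examples are worked out in Section 4, and a discussion follows in Section 5. All proofs are given in Appendix A.

## 2 Background

**Sparse objects.** Let $\Phi\in\mathbb R^{l\times n}$ have full column rank, normalized so that its pseudoinverse satisfies $\|\Phi^+\|\le1$. Unmarked norms are Euclidean or operator norms. For $1\le k\le l$, the set
$$\mathcal S_k=\{x\in\mathbb R^n:\|\Phi x\|_0\le k\}$$
is the union of the subspaces $\{x:\operatorname{supp}\Phi x\subset T\}$ with $|T|=k$. This collection is denoted by $\mathcal U$. It has at most $\binom lk$ members, each of dimension at most $k$. The compressibility of a distribution $p$ is measured by
$$\operatorname{err}_k(p)=\mathbb E_{f\sim p}\operatorname{dist}(f,\mathcal S_k).$$
A measurable nearest-point map onto $\mathcal S_k$ is denoted by $\operatorname{proj}$.

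**AmbientFlow.** Measurements $g=Hf+\mathbf n\sim q_g$ are observed, where $f\sim q_f$ and the noise $\mathbf n$ is independent of $f$ with known density $q_{\mathbf n}$. A flow model $p_\theta$ and a positive conditional density $p_\phi$, called the posterior network, are trained by maximizing
$$\mathcal L_M(\theta,\phi)=\mathbb E_{g\sim q_g}\,\mathbb E_{f_1,\dots,f_M\overset{\rm iid}{\sim}p_\phi(\cdot|g)}\log\frac1M\sum_{i=1}^M\frac{p_\theta(f_i)\,q_{\mathbf n}(g-Hf_i)}{p_\phi(f_i\,|\,g)}\tag{1}$$
subject to
$$\mathbb E_{g\sim q_g}\mathbb E_{f\sim p_\phi(\cdot|g)}\|\Phi f-\Phi\operatorname{proj}(f)\|_1\le\epsilon.\tag{2}$$

Suppose that $\operatorname{err}_k(q_f)\le\epsilon'$, that the networks have sufficient capacity, and that the noise can be deconvolved. Under the RIP, Theorem 3.2 of Kelkar et al. (2024) bounds the Wasserstein 1-distance of the optimum from the truth by
$$W_1(p_{\hat\theta},q_f)\le\Big(1+\frac{\|H\|}{\sqrt{1-\delta}}\Big)(\epsilon+\epsilon').\tag{3}$$
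Here $\delta<1$ is an isometry constant valid on differences of elements of $\mathcal S_k$. For square $\Phi$ and an operator with a null space, this requires at least $2k$ rows.

## 3 Approach

**Notation.** Let $H_j\in\mathbb R^{m_j\times n}$, $1\le j\le L$, where $n>m=m_1\ge\dots\ge m_L\ge1$. Each training object is drawn independently from $q_f$ and is measured by one of these operators, whose index is known and independent of the object. The distribution of $H_jf$ for $f\sim p$ is written $H_jp$. Let
$$\bar m=\sum_{j=1}^L2^{-j}m_j.$$

The following property will take the place of the RIP.

**Definition 3.1.** The operators are *identifying* on $\mathcal S_k$ if any two distributions $p,q$ on $\mathcal S_k$ with $H_jp=H_jq$ for all $j$ are equal. They are *$\kappa$-stable* on $\mathcal S_k$ if
$$W_1(p,q)\le\kappa\sum_{j=1}^LW_1(H_jp,H_jq)$$
for all distributions $p,q$ on $\mathcal S_k$ with finite first moments.

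To establish stability, the operators are used one after another. Each must resolve only the objects that its predecessors leave ambiguous.

**Lemma 3.1.** *Let $X_0,\dots,X_L\subset\mathbb R^n$ be nonempty, with $X_0=\mathcal S_k$ and $X_L=\{0\}$. Suppose that $\|H_j\|\le h$ and that, for all $j$ and all $x,y\in X_{j-1}$,*
$$\min\big\{\|x-y\|,\ \operatorname{dist}(x,X_j)+\operatorname{dist}(y,X_j)\big\}\le\gamma\|H_j(x-y)\|.\tag{4}$$
*Let $\kappa=\gamma(1+\gamma h)^{L-1}$. Then for every 1-Lipschitz $\varphi:\mathbb R^n\to\mathbb R$ there are $\kappa$-Lipschitz functions $u_j:\mathbb R^{m_j}\to\mathbb R$ with*
$$\varphi(x)=\varphi(0)+\sum_{j=1}^Lu_j(H_jx),\qquad x\in\mathcal S_k.\tag{5}$$
*Moreover, the operators are identifying and $\kappa$-stable on $\mathcal S_k$.*

Repeatedly discarding the points at which a map is injective is a known device for representing continuous functions by superpositions (Sternfeld, 1978; Sproston & Straus, 1992). Lemma 3.1 is a Lipschitz version of it. By (5), the mean of any Lipschitz feature of the objects is a sum of means over the separate noiseless datasets.

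A generic operator with $m_j$ rows leaves an ambiguous subset of dimension at most $2d-m_j$ in a $d$-dimensional set (Sauer et al., 1991). Iterating this count leads to $\bar m$.

**Theorem 3.1.** *Suppose that the rows of $H_1,\dots,H_L$ are independent, and that each lies in any fixed linear hyperplane with probability zero. If $k\le\bar m$, then almost surely the operators are identifying on $\mathcal S_k$ and $\kappa$-stable for some finite $\kappa$.*

The proof uses each operator only once. One might therefore expect to do better by alternating among the operators, or by designing them jointly. The next theorem shows that neither can gain more than a rounding.

**Theorem 3.2.** *Let $\Phi$ be square and $k\ge\bar m+1-2^{-L}$. For every choice of $H_1,\dots,H_L$, there are distinct distributions $p,q$ on $\mathcal S_k$, each with at most $2^{L-1}$ atoms, such that $H_jp=H_jq$ for all $j$.*

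For square $\Phi$, let $k^\star$ be the largest sparsity level at which some operators of the given sizes are identifying. The two theorems give
$$\lfloor\bar m\rfloor\le k^\star\le\lceil\bar m\rceil.\tag{6}$$
Both roundings occur. For $L=1$ and odd $m$, Theorem 3.2 gives $k^\star=\lfloor\bar m\rfloor$. For $n=2$, the two coordinate maps determine every distribution on the coordinate axes, so $k^\star=1$ while $\bar m=3/4$.

Theorem 3.1 does not control $\kappa$. The sets $X_j$ in its proof consist of exponentially many dependent random subspaces, which may meet at very small angles. The following theorem shows that a fixed margin removes the resulting dependence on the dimension.

**Theorem 3.3.** *Suppose that each row of $\Phi$ is a multiple of a coordinate vector, or of a difference of two coordinate vectors. Let all entries of $H_1,\dots,H_L$ be independent $\mathcal N(0,1/m)$ variables, and let $k\le\bar m-\eta m$ with $0<\eta<1$. Then, with probability at least $1-e^{-m}$, we have $\|H_j\|\le(2L+2)\sqrt{n/m}$ for all $j$, and the operators are $\kappa$-stable on $\mathcal S_k$ with*
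$$\kappa\le(el/m)^{C_L/\eta},$$
*where $C_L$ depends only on $L$.*

The hypothesis covers the identity and the discrete gradient with a boundary condition, for which $l=O(n)$. By rotation invariance, the conclusion also holds for every orthogonal $\Phi$.

Some polynomial dependence on $n/m$ is unavoidable. For $\Phi=I$, apply stability to point masses at $0$ and at a coordinate vector, and average over the coordinates. This gives $1\le\kappa\sum_j\|H_j\|_F/\sqrt n$, and hence $\kappa\sum_j\|H_j\|\ge\sqrt{n/m}$.

Finally, AmbientFlow is applied to the pooled data with one flow model and $L$ posterior networks. Let $\mathcal L_{M,j}$ be the objective (1) for the $j$th operator, and consider
$$\max_{\theta,\phi_1,\dots,\phi_L}\ \sum_{j=1}^L\mathcal L_{M,j}(\theta,\phi_j)\quad\text{subject to (2) for each }j.\tag{7}$$

**Theorem 3.4.** *Assume that*

1. *$q_f$ has a finite first moment and $\operatorname{err}_k(q_f)\le\epsilon'$;*
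2. *the operators are $\kappa$-stable on $\mathcal S_k$;*
3. *for each $j$, the characteristic function of the noise is nonzero on a dense set, and the measurements have finite differential entropy;*
4. *some feasible point of (7) represents $q_f$ and its $L$ posteriors exactly.*

*Then every maximizer of (7) satisfies*
$$W_1(p_{\hat\theta},q_f)\le\Big(1+\kappa\sum_{j=1}^L\|H_j\|\Big)(\epsilon+\epsilon').\tag{8}$$

For $L=1$, the RIP gives $\kappa=(1-\delta)^{-1/2}$, and (3) is recovered.

In the range of Theorem 3.2, no method can satisfy a bound of the form (8). Convolve the two distributions from that theorem with $\mathcal N(0,s^2I)$. The results have smooth positive densities and identical measurement distributions. As $s\to0$, their compressibility errors vanish, while their distance tends to $W_1(p,q)>0$.

## 4 Analytical studies

**Toy problem.** Let $n=4$ and $\Phi=I$. Let $H_1,H_2\in\mathbb R^{3\times4}$ have null spaces spanned by $(1,1,1,1)$ and $(1,2,3,4)$, so that $\bar m=9/4$.

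Neither operator is injective on $\mathcal S_2$. However, the objects left ambiguous by $H_1$ lie on the six lines spanned by the vectors $e_a+e_b$, $a\ne b$. The operator $H_2$ is injective on the union of these lines, and the pair is identifying on $\mathcal S_2$.

It is not identifying on $\mathcal S_3$. The uniform distributions on
$$\{(-2,-1,-3,0),\ (0,2,1,5)\}\quad\text{and}\quad\{(-1,0,-2,1),\ (-1,1,0,4)\}$$
have the same image under each operator.

**Stylized MRI.** Let each row have entries $\cos(\nu\cdot r_t+\vartheta)$, where the $r_t$ are the pixel locations and $(\nu,\vartheta)$ is drawn independently from a density. The inner product of this row with a fixed nonzero vector is a nonzero analytic function of $(\nu,\vartheta)$, so Theorem 3.1 applies.

For $128\times128$ images, a square transform, and $4096$ real measurements per protocol, (6) is an equality for the values of $L$ below. These Fourier measurements attain it almost surely.

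| Number of protocols $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Largest identifiable sparsity $k^\star$ | 2048 | 3072 | 3584 | 3840 |

## 5 Discussion and conclusion

With one fixed operator, determining all sparse distributions is equivalent to determining all sparse objects. With several operators the two problems separate, even though no object is measured twice. For operators with $m$ rows each, every additional operator halves the gap between $m$ and the attainable sparsity level, up to rounding. In particular, $\lceil\log_2(k+1)\rceil$ operators with $k+1$ rows suffice. Most of the gain comes from the first few operators. This is convenient for AmbientFlow, since Kelkar et al. (2024) note the difficulty of conditioning a posterior network on a random operator.

Like the RIP, these guarantees are uniform: the operators are fixed first and must serve every distribution. If one distribution on $\mathcal S_k$ is fixed before the operator is drawn, then $k+1$ rows already identify almost every object (see Wu & Verdú, 2010; Barański et al., 2020). That weaker statement provides no uniform stability bound.

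Several limitations remain. The direction of the rounding in (6) is not determined in general. Theorem 3.2 concerns square transforms, and a redundant transform may permit a larger $k$. The exponent in Theorem 3.3 has not been optimized. Finally, Theorem 3.4, like (3), concerns exact maximizers of a population objective and does not address sample size or training.

## Appendix A. Theoretical analysis for Section 3

### A.1 Proof of Lemma 3.1

We construct Lipschitz functions $\varphi_L,\dots,\varphi_0$ on $\mathbb R^n$ such that $\varphi_j$ vanishes on $X_j$ and has Lipschitz constant at most $c_j=(1+\gamma h)^{L-j}$. Start with $\varphi_L=\varphi-\varphi(0)$.

Given $\varphi_j$, we have $|\varphi_j(x)|\le c_j\operatorname{dist}(x,X_j)$. Hence (4) implies
$$|\varphi_j(x)-\varphi_j(y)|\le\gamma c_j\|H_jx-H_jy\|,\qquad x,y\in X_{j-1}.$$
Thus $u_j(H_jx):=\varphi_j(x)$ is well defined and $\gamma c_j$-Lipschitz on $H_jX_{j-1}$. Extend it to $\mathbb R^{m_j}$ with the same constant (McShane, 1934), and set
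$$\varphi_{j-1}=\varphi_j-u_j\circ H_j.$$
This function vanishes on $X_{j-1}$ and is $c_{j-1}$-Lipschitz. The vanishing of $\varphi_0$ on $\mathcal S_k$ is (5).

Integrating (5) against $p-q$ and applying Kantorovich–Rubinstein duality gives $\kappa$-stability.

If $\varphi$ is bounded, each extension $u_j$ can be truncated so as to be bounded. Therefore, without any moment assumption, $H_jp=H_jq$ for all $j$ implies that $p$ and $q$ agree on bounded Lipschitz functions. Hence $p=q$. ∎

### A.2 Proof of Theorem 3.1

For a fixed subspace $V$, the restriction $H_j|_V$ almost surely has rank $\min(m_j,\dim V)$. Indeed, as long as the earlier rows have a common nonzero null vector in $V$, the next row is almost surely not orthogonal to it.

Let $\mathcal U_0=\mathcal U$. Let $\mathcal U_j$ consist of the zero subspace and all subspaces
$$U\cap(U'+\ker H_j),\qquad U,U'\in\mathcal U_{j-1},\quad\dim(U+U')>m_j.$$
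Let $X_j$ be the union of the members of $\mathcal U_j$. The finite collection $\mathcal U_{j-1}$ is independent of $H_j$. Hence, almost surely, $H_j$ has maximal rank on $U+U'$ for every $j$ and all $U,U'\in\mathcal U_{j-1}$. There are two cases.

If $\dim(U+U')\le m_j$, then $H_j$ is injective on $U+U'$. So $\|x-y\|\le\gamma\|H_j(x-y)\|$ on $U\times U'$ for some finite $\gamma$.

Otherwise, the map $T(x,y)=H_j(x-y)$ from $U\times U'$ to $\mathbb R^{m_j}$ is onto, and
$$\dim\ker T=\dim U+\dim U'-m_j.\tag{9}$$
The two coordinate projections of $\ker T$ are $U\cap(U'+\ker H_j)$ and $U'\cap(U+\ker H_j)$, which both belong to $\mathcal U_j$. Since $T$ is bounded below on $(\ker T)^\perp$, for some finite $\gamma$,
$$\operatorname{dist}(x,X_j)+\operatorname{dist}(y,X_j)\le2\operatorname{dist}\big((x,y),\ker T\big)\le\gamma\|H_j(x-y)\|.$$

Taking the largest of these finitely many constants gives (4).

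Finally, let $d_j=\sum_{i>j}2^{j-i}m_i\ge0$. Then $d_0=\bar m\ge k$, $d_j=2d_{j-1}-m_j$, and $d_L=0$. By (9) and induction, every member of $\mathcal U_j$ has dimension at most $d_j$. Thus $X_L=\{0\}$, and Lemma 3.1 applies. ∎

### A.3 Proof of Theorem 3.2

It is classical in tomography that the even and odd vertices of a parallelepiped have the same projection along each edge direction. The task here is to position such a parallelepiped so that all of its vertices are sparse. This is done with the dyadic packing familiar from the proof of Kraft's inequality.

Replacing $H_j$ by $H_j\Phi^{-1}$, assume $\Phi=I$. Choose a nonzero $v_j\in\ker H_j$ supported on the first $m_j+1$ coordinates. For $1\le t\le m+1$, let
$$J(t)=\max\{j:t\le m_j+1\},\qquad\Sigma=\sum_{t=1}^{m+1}2^{-J(t)}.$$
Then $(v_j)_t=0$ for $j>J(t)$. Also,
$$m+1-\Sigma=\sum_{t=1}^{m+1}\sum_{j\le J(t)}2^{-j}=\sum_{j=1}^L2^{-j}(m_j+1)=\bar m+1-2^{-L}\le k.\tag{10}$$

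Identify each binary word of length $s$ with the corresponding half-open dyadic interval of length $2^{-s}$ in $[0,1)$. Starting at $0$, lay half-open intervals of lengths $2^{-J(t)}$ end to end on the real line, in the order $t=m+1,m,\dots,1$.

The lengths are nonincreasing powers of two, so each interval begins at a multiple of its own length. Modulo one, it is therefore the interval of a word $w^t$ of length $J(t)$. The intervals cover $[0,\Sigma)$. Consequently, every $\omega\in\{0,1\}^L$ has $w^t$ as a prefix for at least $\lfloor\Sigma\rfloor$ values of $t$.

Set $x^0_t=-\sum_{j\le J(t)}w^t_j(v_j)_t$ for $t\le m+1$, and $x_t^0=0$ otherwise. Define
$$x(\omega)=x^0+\sum_{j=1}^L\omega_jv_j.$$
The $t$th coordinate of $x(\omega)$ vanishes whenever $w^t$ is a prefix of $\omega$. Since $k$ is an integer, (10) gives
$$\|x(\omega)\|_0\le m+1-\lfloor\Sigma\rfloor\le k.$$

Let $p$ and $q$ be the distributions of $x(\omega)$ for $\omega$ uniform among words of even and odd weight, respectively. Flipping $\omega_j$ changes the parity and preserves $H_jx(\omega)$, so $H_jp=H_jq$. The characteristic functions of $p$ and $q$ differ by
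$$2^{1-L}e^{\mathrm i\nu\cdot x^0}\prod_{j=1}^L\big(1-e^{\mathrm i\nu\cdot v_j}\big),$$
which is not identically zero. Hence $p\ne q$. ∎

### A.4 Proof of Theorem 3.3

The idea is to enlarge the ambiguous subspaces so that they include all nearly ambiguous directions. The margin $\eta m$ pays for these directions, provided that certain structured random matrices have few small nonzero singular values. This is deduced from a lower bound on the product of their nonzero singular values, established first in Lemma A.1. Using integrality to control small singular values in this way follows an idea of Lück (1994).

**Notation.** The product of the nonzero singular values of $A$ is written $\det_+A$, with the empty product equal to one. Two published estimates are used.

* **(G)** For a standard Gaussian $s\times N$ matrix with $s\le N$, each of the events $s_{\max}>\sqrt N+\sqrt s+t$ and $s_{\min}<\sqrt N-\sqrt s-t$ has probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).
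* **(CW)** For a nonzero polynomial $P$ of degree at most $d$ in a Gaussian vector, $\mathbb P(|P|\le t\,\mathbb E|P|)\le C_0d\,t^{1/d}$ for all $t>0$, where $C_0$ is absolute (Carbery & Wright, 2001, Theorem 8).

**Lemma A.1.** *Let the $H_j$ be Gaussian as in Theorem 3.3. Let $D(H)=\operatorname{diag}(H_{j_1},\dots,H_{j_b})$, where indices may repeat, and let $B$ be a fixed integer matrix with $bn$ rows. Then*
$$\mathbb E\big[\det\nolimits_+(D(H)B)^{-1/(2b)}\big]\le(en/m)^{C_bm},$$
*where $C_b$ depends only on $b$.*

*Proof.* Discard the operators that do not occur in $D(H)$, so that at most $b$ remain. Let $\rho\le bm$ be the maximum rank of $D(H)B$ over all $H$. This rank is attained almost surely, and we may assume $\rho\ge1$.

Let $\Delta(H)$ be the sum of the squared $\rho\times\rho$ minors of $D(H)B$. It is the product of the squares of the $\rho$ largest singular values, so almost surely $\Delta(H)=\det_+(D(H)B)^2$.

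*Step 1: A large value at a tuple of contractions.* Fix a $\rho\times\rho$ minor $P(H)$ that is not identically zero, and let $I$ be its row set. By the Cauchy–Binet formula, $P$ is an integer combination of minors of $D(H)$ with row set $I$. It is therefore homogeneous of degree $\rho$. It has degree at most $b$ in the entries of any one row, or any one column, of any $H_j$.

Choose a monomial occurring in $P$, and set all variables absent from it to zero. The remaining polynomial is nonzero and has degree at most $b$ in each variable. It is thus nonzero at some point $Z=(Z_j)$ with entries in $\{0,\dots,b\}$, and integrality gives $|P(Z)|\ge1$.

Each row and column of $Z_j$ has at most $b$ nonzero entries, so $\|Z_j\|\le b^2$. Hence $Y=Z/b^2$ satisfies
$$\|Y_j\|\le1,\qquad|P(Y)|\ge b^{-2bm}.\tag{11}$$

*Step 2: A lower bound for $\mathbb E\Delta$.* Extend each $H_j$ to $N=16n$ columns by independent $\mathcal N(0,1/m)$ entries, and insert corresponding zero rows in $B$. This changes neither $P$ nor $\Delta$.

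Let $\mathcal V$ be the set of tuples $Q=(Q_j)$ with $Q_j\in\mathbb R^{m_j\times N}$ and $Q_jQ_j^\top=I_{m_j}$. A product of copies of $O(N)$ acts transitively on $\mathcal V$ by right multiplication. Equip $\mathcal V$ with the invariant probability measure. The tuple
$$Q_j=\big[\,Y_j,\ (I_{m_j}-Y_jY_j^\top)^{1/2},\ 0\,\big]$$
belongs to $\mathcal V$, so (11) gives $\max_{\mathcal V}P^2\ge b^{-4bm}$.

Let $\mathcal P$ be the space of functions on $\mathcal V$ spanned by the minors of $D(Q)$ with row set $I$. By Cauchy–Binet, it contains $P$ and is invariant under the group action. Moreover,
$$\dim\mathcal P\le\binom{bN}{\rho}\le(16en/m)^{bm}.$$
For an orthonormal basis $(P_i)$ of $\mathcal P$, the function $\sum_iP_i^2$ is invariant, so it equals the constant $\dim\mathcal P$. Cauchy–Schwarz then gives $\max_{\mathcal V}P^2\le\dim\mathcal P\cdot\mathbb EP(Q)^2$. Therefore
$$\mathbb E\Delta(Q)\ge b^{-4bm}(16en/m)^{-bm}.$$

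Write $H_j=R_jQ_j$ with $R_j=(H_jH_j^\top)^{1/2}$. Then $Q$ is uniform on $\mathcal V$ and independent of $(R_j)$. By (G) with $t=2\sqrt m$, the independent events $s_{\min}(R_j)\ge1$ each have probability at least $1/2$. On their intersection, $\Delta(H)\ge\Delta(Q)$, because $D(H)B=D(R)D(Q)B$. Thus
$$\mathbb E\Delta(H)\ge2^{-b}b^{-4bm}(16en/m)^{-bm}.\tag{12}$$

*Step 3: The negative moment.* Reveal the rows of the operators one at a time. There are at most $bm$ of them. Let $\Delta_i$ be the conditional expectation of $\Delta(H)$ given the first $i$ rows. It is a nonnegative polynomial with positive mean, so it is almost surely positive.

Given the first $i-1$ rows, $\Delta_i$ has degree at most $2b$ in the next row and has mean $\Delta_{i-1}$. By (CW), the conditional probability that $(\Delta_i/\Delta_{i-1})^{-1/(4b)}$ exceeds $u$ is at most $2bC_0u^{-2}$. Hence
$$\mathbb E\big[(\Delta_i/\Delta_{i-1})^{-1/(4b)}\,\big|\,\text{first }i-1\text{ rows}\big]\le1+2bC_0.$$
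Iterating gives
$$\mathbb E\big[\Delta^{-1/(4b)}\big]\le(1+2bC_0)^{bm}(\mathbb E\Delta)^{-1/(4b)},$$
and (12) completes the proof. ∎

*Proof of Theorem 3.3.* Set $\Lambda=el/m\ge e$ and $h=(2L+2)\sqrt{n/m}$. Below, $C$ denotes a constant that depends only on $L$ and may change from line to line. Since $k\le m\le l$, we have $|\mathcal U|\le\Lambda^m$.

Let $r\ge0$ be the largest integer with $Lr<\eta m$, so that $r+1\ge\eta m/L$. A deterministic $\tau\in(0,1)$ will be chosen in Step 2.

*Step 1: Exact and approximate ambiguities.* A *tree of level $0$* is a subspace $U\in\mathcal U$. For such a tree, set $E_U=F_U=U$, let $\pi_U:U\to\mathbb R^n$ be the inclusion, and let $A_U$ be the map onto the zero space.

A *tree of level $j$*, for $1\le j\le L$, is an ordered pair $\sigma=(\alpha,\beta)$ of trees of level $j-1$. On the orthogonal external direct sum $E_\sigma=E_\alpha\oplus E_\beta$, define
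$$\pi_\sigma(a,a')=\pi_\alpha a,\qquad A_\sigma(a,a')=\big(A_\alpha a,\ A_\beta a',\ H_j(\pi_\alpha a-\pi_\beta a')\big).$$
Every $\pi_\sigma$ is a contraction. Define also
$$T_\sigma:F_\alpha\oplus F_\beta\to\mathbb R^{m_j},\qquad T_\sigma(a,a')=H_j(\pi_\alpha a-\pi_\beta a').$$
Let $F_\sigma\subset F_\alpha\oplus F_\beta$ be the sum of the eigenspaces of $T_\sigma^*T_\sigma$ with eigenvalues less than $\tau^2$. By induction,
$$\ker A_\sigma\subset\ker T_\sigma\subset F_\sigma.\tag{13}$$
By the definition of $F_\sigma$,
$$\|T_\sigma z\|<\tau\|z\|\quad(0\ne z\in F_\sigma),\qquad\operatorname{dist}(z,F_\sigma)\le\|T_\sigma z\|/\tau\quad(z\in F_\alpha\oplus F_\beta).\tag{14}$$
Finally, set $V_\sigma=\pi_\alpha F_\alpha+\pi_\beta F_\beta\subset\mathbb R^n$. This subspace depends only on $H_1,\dots,H_{j-1}$.

*Step 2: A good event.* We show that, with probability at least $1-e^{-m}$, all $\|H_j\|\le h$ and every tree $\sigma$ of level $j\ge1$ has the following properties.

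* **(a)** The rank of $H_j|_{V_\sigma}$ is $\min(m_j,\dim V_\sigma)$.
* **(b)** If $\dim V_\sigma<m_j-r$, then $\|H_jv\|\ge\tau\|v\|$ on $V_\sigma$.
* **(c)** The map $A_\sigma$ has at most $r$ singular values in $(0,\tau)$.

By (G), the norm bounds fail with probability at most $Le^{-2L^2n}\le e^{-m}/2$. Property (a) holds almost surely. For a fixed $\sigma$, we now bound the probability that the norm bounds hold but (b) or (c) fails.

For (b), condition on $H_1,\dots,H_{j-1}$. For a fixed unit vector $v$,
$$\mathbb P(\|H_jv\|\le2\tau)\le e^{2m}\,\mathbb Ee^{-m\|H_jv\|^2/(2\tau^2)}\le e^{2m}\tau^{m_j}.$$
The unit sphere of $V_\sigma$ has a $(\tau/h)$-net of size at most $(3h/\tau)^{\dim V_\sigma}$. If (b) fails, then $\dim V_\sigma\le m_j-r-1$ and some net point has $\|H_jv\|\le2\tau$. The probability is thus at most $(3e^2h)^m\tau^{r+1}$.

For (c), observe that each $U\in\mathcal U$ is defined by equations of the forms $x_a=0$ and $x_a=x_{a'}$. It therefore has a basis of indicator vectors of $s\le k$ disjoint sets. If $s\ge1$, the product of their sizes is at most $(n/s)^s\le\Lambda^m$.

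These bases give an isomorphism $K_\sigma$ from a coordinate space onto $E_\sigma$. Its singular values are at least one, and their product is at most $\Lambda^{Cm}$. The product inequality for singular values yields
$$\det\nolimits_+(A_\sigma K_\sigma)\le\Lambda^{Cm}\det\nolimits_+A_\sigma.$$
The map $A_\sigma$ has $b=2^j-1$ output blocks. Each applies one operator to the difference of two components of its argument. Hence $A_\sigma K_\sigma=D(H)B$ for a fixed integer matrix $B$, as in Lemma A.1.

Under the norm bounds, induction gives $\|A_\sigma\|^2\le2jh^2$. Also, $\operatorname{rank}A_\sigma\le2^Lm$. Failure of (c) therefore implies
$$\det\nolimits_+(A_\sigma K_\sigma)\le\Lambda^{Cm}\tau^{r+1}.$$
By Lemma A.1 and Markov's inequality, this has probability at most $\Lambda^{Cm}\tau^{(r+1)/2^{L+1}}$.

There are at most $L|\mathcal U|^{2^L}\le\Lambda^{Cm}$ trees of positive level. The total failure probability is thus at most
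$$\tfrac12e^{-m}+\Lambda^{Cm}\tau^{\eta m/(L2^{L+1})}.$$
Choose $\tau=\Lambda^{-C'/\eta}$, with $C'$ depending only on $L$ and large enough that this is at most $e^{-m}$. From now on, assume the good event.

*Step 3: The cost of enlargement.* We claim that every tree of level $j$ satisfies
$$\dim F_\sigma\le\dim\ker A_\sigma+(2^j-1)r.\tag{15}$$
This holds at level $0$. For $\sigma=(\alpha,\beta)$, let $Z=\ker A_\alpha\oplus\ker A_\beta$. By (13) and induction, $Z$ is a subspace of $F_\alpha\oplus F_\beta$ of codimension at most $(2^j-2)r$.

For nonzero $z\in F_\sigma\cap Z$, (14) gives $\|A_\sigma z\|=\|T_\sigma z\|<\tau\|z\|$. By (c) and the min–max principle,
$$\dim(F_\sigma\cap Z)\le\dim\ker A_\sigma+r.$$
Adding the codimension of $Z$ proves (15).

*Step 4: Termination.* Call every tree of level $0$ *active*. Call a tree $\sigma=(\alpha,\beta)$ of level $j$ active if $\alpha$ and $\beta$ are active and $\dim V_\sigma\ge m_j-r$.

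For an active tree, (a) gives $\operatorname{rank}T_\sigma\ge m_j-r$. Together with (13) and (15), this implies
$$\dim F_\sigma\le\dim F_\alpha+\dim F_\beta-m_j+2^jr.$$
By induction, every active tree of level $j$ satisfies
$$2^{-j}\dim F_\sigma\le k-\sum_{i\le j}2^{-i}m_i+jr.$$
At $j=L$, the right-hand side is at most $-\eta m+Lr<0$. Hence no tree of level $L$ is active.

*Step 5: Stability.* Let $X_j$ be the union of $\{0\}$ and the subspaces $\pi_\sigma F_\sigma$, over all active trees of level $j$. Then $X_0=\mathcal S_k$ and $X_L=\{0\}$.

Let $x,y\in X_{j-1}$. If no tree of level $j-1$ is active, then $x=y=0$ and (4) is trivial. Otherwise write $x=\pi_\alpha a$ and $y=\pi_\beta a'$, where $\alpha,\beta$ are active, $a\in F_\alpha$ and $a'\in F_\beta$.

If $(\alpha,\beta)$ is not active, then (b) gives $\|x-y\|\le\|H_j(x-y)\|/\tau$. If it is active, then so is $(\beta,\alpha)$. Applying (14) to both trees, and using that the maps $\pi_\sigma$ are contractions, gives
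$$\operatorname{dist}(x,X_j)+\operatorname{dist}(y,X_j)\le2\|H_j(x-y)\|/\tau.$$
Thus (4) holds with $\gamma=2/\tau$. Lemma 3.1 gives stability with
$$\kappa=(2/\tau)(1+2h/\tau)^{L-1}\le\Lambda^{C_L/\eta}.\qquad∎$$

### A.5 Proof of Theorem 3.4

The reduction to matching measurement distributions follows Kelkar et al. (2024). Let $q_{g,j}$ and $\psi_{\theta,j}$ be the true and modeled measurement densities for the $j$th operator. For fixed $g$, the $M$ ratios in (1) are iid with mean $\psi_{\theta,j}(g)$. The inequalities of Jensen and Gibbs give
$$\mathcal L_{M,j}(\theta,\phi_j)\le\mathbb E_{q_{g,j}}\log\psi_{\theta,j}\le\mathbb E_{q_{g,j}}\log q_{g,j}.$$
The feasible point in assumption 4 attains equality throughout, for every $j$. Therefore so does every maximizer.

Write $p=p_{\hat\theta}$ and $q=q_f$. Equality in the second inequality gives $\psi_{\hat\theta,j}=q_{g,j}$. Dividing characteristic functions on the dense set in assumption 3, and using continuity, gives $H_jp=H_jq$.

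Equality in the first inequality forces the average of the ratios to be almost surely constant, for almost every $g$. By independence, each ratio is then constant, so $p_{\hat\phi_j}(\cdot\,|\,g)$ is the posterior under $p$. Averaging it over $g\sim\psi_{\hat\theta,j}$ returns $p$. Hence (2) and $\|\Phi^+\|\le1$ imply $\operatorname{err}_k(p)\le\epsilon$.

Stability applied to point masses gives $\|x\|\le\kappa\sum_j\|H_jx\|$ on $\mathcal S_k$. Consequently, for every $f\in\mathbb R^n$,
$$\|f\|\le\kappa\sum_j\|H_jf\|+\Big(1+\kappa\sum_j\|H_j\|\Big)\operatorname{dist}(f,\mathcal S_k).$$
Since $H_jp=H_jq$, it follows that $p$ has a finite first moment.

Let $p'$ and $q'$ be the images of $p$ and $q$ under $\operatorname{proj}$. Then $W_1(p,p')\le\epsilon$ and $W_1(q,q')\le\epsilon'$. Using $H_jp=H_jq$ again,
$$W_1(H_jp',H_jq')\le\|H_j\|(\epsilon+\epsilon').$$
Applying stability to $p'$ and $q'$ gives
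$$W_1(p,q)\le\epsilon+\epsilon'+W_1(p',q')\le\Big(1+\kappa\sum_j\|H_j\|\Big)(\epsilon+\epsilon').\qquad∎$$

## References

K. Barański, Y. Gutman, and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33, 2020.

A. Bora, E. Price, and A. G. Dimakis. AmbientGAN: Generative models from lossy measurements. *ICLR*, 2018.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

K. Gröchenig and P. Jaming. The Cramér–Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs. arXiv:1608.06738, 2016.

A. Heppes. On the determination of probability distributions of more dimensions by their projections. *Acta Math. Acad. Sci. Hungar.*, 7, 1956.

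V. A. Kelkar, R. M. Deshpande, A. Banerjee, and M. A. Anastasio. AmbientFlow: Invertible generative models from incomplete, noisy measurements. *Transactions on Machine Learning Research*, 2024. arXiv:2309.04856.

W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis*, 4, 1994.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

A. Rényi. On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.*, 3, 1952.

T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65, 1991.

J. P. Sproston and D. Straus. Sums of subalgebras of $C(X)$. *Journal of the London Mathematical Society*, 45, 1992.

Y. Sternfeld. Uniformly separating families of functions. *Israel Journal of Mathematics*, 29, 1978.

J. Tachella, D. Chen, and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *Journal of Machine Learning Research*, 24(39), 2023.

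J. Tachella and M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.

E. Tanguy, R. Flamary, and J. Delon. Reconstructing discrete measures from projections. Consequences on the empirical Sliced Wasserstein Distance. arXiv:2304.12029, 2023.

Y. Wu and S. Verdú. Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Transactions on Information Theory*, 56, 2010.
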